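\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{The critical tail index of extreme shock models with running-in and monotone thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the possible tail indices in an extreme shock model whose failure threshold rises during a running-in period and falls afterwards.

Let the shocks be i.i.d.\ with a continuous distribution, and let $g\in(0,1)$ be the probability that the running-in contains no strengthening shock. We allow all thresholds that are monotone in the numbers of strengthening and weakening shocks. Then the number of shocks up to failure can have a regularly varying tail of index $\kappa>0$ if and only if $\kappa\ge\kappa_*(g)$. The critical index solves an explicit equation, and $\kappa_*(g)\sim\log^2(1-g)/(8\log2)$ as $g\to1$.

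The lower bound covers the additive thresholds of Cirillo and H\"usler. For these, with shocks in the Gumbel domain of attraction, it is sharp up to an absolute constant factor.

The same argument gives the largest base, about $8.218$, in which a lifetime with increasing failure rate can obey Benford's law exactly.
\end{abstract}

\section{Introduction}

In an extreme shock model a system receives shocks of sizes $X_1,X_2,\dots$, separated by waiting times $Y_1,Y_2,\dots$, where the pairs $(X_i,Y_i)$ are independent and identically distributed (i.i.d.). The system breaks down at the first shock that reaches its current threshold. One studies the number $\nu$ of this shock and the failure time $T_\nu=Y_1+\dots+Y_\nu$.

Gut and H\"usler (1999) treated a constant threshold, for which $\nu$ is geometric. Gut and H\"usler (2005) let each large but nonfatal shock lower the threshold. In both cases $\nu$, if almost surely finite, has an exponentially bounded tail. Other ways in which past shocks can act on a system are studied in Cha and Finkelstein (2011).

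Cirillo and H\"usler (2011) added a running-in period. Until the first harmful shock, moderate shocks raise the threshold. Their number $K$ is geometric, $P\{K=k\}=g(1-g)^k$. After $k$ strengthening and $l$ weakening shocks the threshold is $\alpha+b_k-c_l$. Their Theorem 3 gives the limit law of $\nu$ when strengthening is asymptotically negligible. This law, if proper, again has an exponentially bounded tail. In the general case the limit is left as a double series.

We ask how far the general case can move away from light tails. A tail of order $x^{-\kappa}$ is easy to produce for any $\kappa>0$, by letting each strengthening shock multiply the typical lifetime by a constant. Limit theorems need more. The longest of many lifetimes has a Fr\'echet limit, and their sum has a non-Gaussian stable limit, only if the tail is regularly varying.

The obstacle is that $K$ is discrete. Geometric tails are a classical source of oscillation (Anderson, 1970), and Rojas-Nandayapa and Xie (2018, Example 4.6) discuss the resulting loss of regular variation for scale mixtures over a geometric progression. Such oscillations can cancel. Jacobsen et al.\ (2009) showed that, for products of independent variables, cancellation is governed by the zeros of a Mellin transform. In the shock model any cancellation must come from the weakening phase, during which the failure rate can only increase. Mixing can reverse an increasing failure rate (Gurland and Sethuraman, 1995), but we know of no earlier result on how much cancellation this shape constraint permits.

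We find the exact answer when the threshold may be any monotone function of $k$ and $l$, the shock distribution being continuous. There is an explicit function $R$ such that the tail index $\kappa>0$ can occur if and only if
\[
1-g\ \ge\ R(\kappa)^{-\kappa}.
\]
The necessity of this condition does not require the conditional lifetimes to be rescaled copies of one law. It applies to the additive thresholds $\alpha+b_k-c_l$, and to the limit laws of Cirillo and H\"usler with $0<g<1$. For additive thresholds and shocks in the Gumbel domain of attraction we match the resulting bound on $\kappa$ up to a constant factor. We do not determine the best constant within that subclass.

Section 2 sets up the model. Section 3 contains the lower bound and the constructions. In Section 4 the boundary case $\kappa=0$ of the argument is applied to Benford's law, and Section 5 sums up.

\section{Extreme shock models with monotone thresholds}

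Throughout, the $X_i$ have a continuous distribution function $F$ with upper endpoint $x_F$, and $\bar F=1-F$. We fix levels $\gamma<\beta$ and put
\[
p=\bar F(\beta)>0,\qquad g=\frac{\bar F(\beta)}{\bar F(\gamma)}\in(0,1),\qquad q=1-g,\qquad L=-\log q .
\]
A shock of size at least $\beta$ is \emph{harmful}. A shock in $[\gamma,\beta)$ is \emph{strengthening} if no harmful shock precedes it. After $k$ strengthening and $l$ weakening shocks the threshold is $\alpha_{k,l}\ge\beta$. A harmful shock is fatal if it reaches the threshold, and \emph{weakening} otherwise.

We call the thresholds \emph{monotone} if $\alpha_{k,l}$ is nondecreasing in $k$ and nonincreasing in $l$. We call them \emph{additive} if
\[
\alpha_{k,l}=\max\{\beta,\ \alpha+b_k-c_l\}
\]
for nondecreasing sequences with $b_0=c_0=0$. This is the model of Cirillo and H\"usler (2011), with the maximum enforcing their lower load limit.

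For monotone thresholds the numbers $a_{k,l}=\bar F(\alpha_{k,l})/p\in[0,1]$ are nonincreasing in $k$ and nondecreasing in $l$. Since $F$ is continuous, every such array with entries in $(0,1)$ comes from monotone thresholds. Let $K$ and $M$ be the total numbers of strengthening and weakening shocks, denoted $N_+(\nu)$ and $N_-(\nu)$ by Cirillo and H\"usler. The sizes of the successive harmful shocks are i.i.d.\ and independent of $K$. Hence
\begin{equation}\label{KM}
P\{K=k,\ M\ge l\}=gq^k\prod_{i=0}^{l-1}(1-a_{k,i}).
\end{equation}

Let $\mathcal R_\kappa$ be the class of positive measurable functions $U_0$ with $U_0(tx)/U_0(t)\to x^{-\kappa}$ as $t\to\infty$, for all $x>0$. We use the standard facts that this convergence is locally uniform and that $\log U_0(x)/\log x\to-\kappa$ (Bingham et al., 1987, Chapter 1). A variable $Z$ has \emph{tail index} $\kappa>0$ if $P\{Z>x\}$ belongs to $\mathcal R_\kappa$. We measure the failure of this property by
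\[
\osc_\kappa(Z)=\inf_{U_0\in\mathcal R_\kappa}\ \limsup_{x\to\infty}\left|\log\frac{P\{Z>x\}}{U_0(x)}\right| .
\]

Call $Z$ and $Z'$ \emph{comparable} if, for all $\varepsilon>0$ and $N>0$,
\[
P\{Z>(1+\varepsilon)x\}\le P\{Z'>x\}+o(x^{-N}),
\]
and the same holds with $Z$ and $Z'$ exchanged. Dividing by $U_0\in\mathcal R_\kappa$ and letting $\varepsilon\to0$, we see that $P\{Z>x\}/U_0(x)$ and $P\{Z'>x\}/U_0(x)$ then have the same upper and lower limits. So comparable variables have the same $\osc_\kappa$. If one has a tail index, their tails are asymptotically equal.

\begin{lem}\label{reduce}
i) The variables $p\nu$ and $M$ are comparable.\\
ii) If $Y_1\ge0$ has mean $\mu>0$ and finite moments of all orders, then $T_\nu/\mu$ and $\nu$ are comparable.\\
iii) Replacing each $a_{k,l}$ by $\min\{a_{k,l},1/2\}$ turns $M$ into a comparable variable.
\end{lem}

\begin{proof}
i) The number $H_n$ of harmful shocks among the first $n$ is binomial with mean $np$, and $\{\nu>n\}=\{M\ge H_n\}$. Thus, for every $y$,
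\[
P\{M>y\}-P\{H_n>y\}\le P\{\nu>n\}\le P\{M>y\}+P\{H_n\le y\}.
\]
Take $n=\lfloor x/p\rfloor$, $y=(1+\varepsilon)x$ on the left, and $n=\lfloor(1+\varepsilon)x/p\rfloor$, $y=x$ on the right. By Chernoff's bound the errors are at most $Ce^{-cx}$, with constants depending only on $\varepsilon$.

ii) Argue in the same way, using that $P\{|T_n-n\mu|>\varepsilon n\}$ decays faster than any power of $n$.

iii) Generate $M$ and the new variable $M'$ from the same $K$ and the same uniform variables. Then $M'\ge M$, and $M'>M$ requires $a_{K,M}>1/2$. In that case every later harmful shock is fatal with probability $1/2$ in the new model. Hence $P\{M'>M+j\}\le2^{-j}$.
\end{proof}

It therefore suffices to study (\ref{KM}). Our results on $\nu$ carry over to $T_\nu$ under the assumption in ii), whatever the dependence between $X_i$ and $Y_i$.

A lifetime has \emph{increasing failure rate} (IFR) if it has a density and its survival function is $S(x)=\exp\{-\int_0^xh\}$ with $h$ nondecreasing. We set $h=\infty$ where $S=0$.

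\section{The tail of $\nu$}

\subsection{The critical index}

For $\kappa\ge0$ and $m,x>0$ put
\[
\rho=\kappa+1,\qquad f(x)=x^{-\rho},\qquad e_m(x)=m^{-\rho}e^{\rho(1-x/m)} .
\]
The exponential $e_m$ touches $f$ at $m$ and lies strictly below it elsewhere. Also $e_{rm}(rx)=r^{-\rho}e_m(x)$, and $e_m(x)$ decreases in $m$ for $m\ge x$. For $r\ge1$ define
\begin{equation}\label{D}
D_r(x)=\int_x^r\bigl(f(y)-e_r(y)\bigr)\,dy-\frac{e_1(x)}{\rho},\qquad \Delta(r)=\max_{1\le x\le r}D_r(x).
\end{equation}

\begin{thm}\label{R}
For each $\kappa\ge0$ the function $\Delta$ is strictly increasing and has a unique zero $R(\kappa)>1$. The function $R$ is continuous on $[0,\infty)$, and
\[
\kappa\log R(\kappa)\sim\sqrt{8\kappa\log2}\qquad\mbox{as }\kappa\to\infty .
\]
\end{thm}

\begin{proof}
For $x\le r<r'$ we have
\[
D_{r'}(x)-D_r(x)=\int_x^r(e_r-e_{r'})+\int_r^{r'}(f-e_{r'})>0,
\]
so $\Delta$ is strictly increasing. Clearly $\Delta(1)=-1/\rho$. Since $\int_1^re_r\le r^{-\kappa}e^\rho/\rho$, the limit of $D_r(1)$ as $r\to\infty$ is $1/\kappa-1/\rho>0$, read as $\infty$ if $\kappa=0$. As $\Delta$ is jointly continuous in $(r,\kappa)$, the zero exists, is unique and depends continuously on $\kappa$.

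Now fix $d>0$ and let $r=1+d/\sqrt\rho$ and $x=1+y/\sqrt\rho$. As $\kappa\to\infty$,
\[
e_1(x)/f(x)\to e^{-y^2/2},\qquad e_r(x)/f(x)\to e^{-(d-y)^2/2},
\]
uniformly for $0\le y\le d$. The probability density $\kappa x^\kappa f(\cdot)$ on $(x,\infty)$ concentrates at distances of order $1/\kappa$ from $x$. Hence, again uniformly,
\[
\kappa x^\kappa D_r(x)\to1-e^{-y^2/2}-e^{-(d-y)^2/2}=1-2e^{-d^2/8}e^{-z^2/2}\cosh(dz/2),
\]
where $z=|y-d/2|$. The logarithmic derivative of $e^{-z^2/2}\cosh(dz/2)$ is concave on $[0,\infty)$ and vanishes at $0$. So this function takes its minimum over $[0,d/2]$ at an endpoint. The displayed limit is negative at $z=d/2$ and equals $1-2e^{-d^2/8}$ at $z=0$. Thus, for large $\kappa$, we have $\Delta(r)<0$ if $d^2<8\log2$, and $\Delta(r)>0$ if $d^2>8\log2$. It follows that $\sqrt\rho\,(R(\kappa)-1)\to\sqrt{8\log2}$.
\end{proof}

We can now define the \emph{critical index}
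\[
\kappa_*=\kappa_*(g)=\min\{\kappa>0:\ \kappa\log R(\kappa)=L\}.
\]
It is positive and increases with $g$. By Theorem \ref{R},
\begin{equation}\label{asym}
\kappa_*\sim\frac{g}{\log R(0)}\quad(g\to0),\qquad\qquad \kappa_*\sim\frac{L^2}{8\log2}\quad(g\to1).
\end{equation}
For $\kappa=0$ we have $D_r(r/2)=1+\log2-\sqrt e-e^{1-r/2}$, which is positive at $r=8.24$. Hence
\begin{equation}\label{R0}
R(0)<8.24 .
\end{equation}
Numerical evaluation, used only for illustration, gives $R(0)\approx8.218$, $R(1)\approx4.824$ and $R(2)\approx3.712$.

\subsection{The lower bound}

The idea is to attach a time scale to each value of $K$. The geometric weights force these scales to grow quickly. The next lemma shows that a power law cannot bridge a ratio larger than $R(\kappa)$ between consecutive scales. In it, $u$ is the failure density of the weaker systems and $v$ that of the stronger ones.

\begin{lem}\label{gap}
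Let $\kappa\ge0$ and $r>1$. Suppose that $f=u+v$ almost everywhere on $(1,\infty)$, where $u,v\ge0$ and $A(x)=\int_x^\infty u<\infty$. If $e^{\rho x}A(x)$ is nonincreasing on $(1,\infty)$ and $e^{\rho x/r}v(x)$ is nondecreasing on $(1,r)$, then $r\le R(\kappa)$.
\end{lem}

\begin{proof}
The first assumption gives $\rho A\le u\le f$ almost everywhere. By continuity $A(1)\le1/\rho$, and so $A(x)\le e_1(x)/\rho$ for $x\ge1$. The second gives $v(x)\le e^{\rho(y-x)/r}f(y)$ for almost all $y\in(x,r)$. Letting $y\to r$ we get $v\le e_r$ on $(1,r)$. Therefore
\[
\int_x^r(f-e_r)\le\int_x^ru\le A(x)\le e_1(x)/\rho,\qquad1\le x\le r .
\]
This says that $\Delta(r)\le0$.
\end{proof}

\begin{thm}\label{lower}
Let $\kappa>0$ and $\kappa\log R(\kappa)<L$, which holds in particular for $0<\kappa<\kappa_*$. There is $\delta>0$, depending only on $\kappa$ and $g$, such that
\[
\osc_\kappa(\nu)=\osc_\kappa(M)\ge\delta
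\]
for all monotone thresholds. In particular, $\nu$ does not have tail index $\kappa$.
\end{thm}

\begin{proof}
We use only (\ref{KM}) and the monotonicity of $(a_{k,l})$. By Lemma \ref{reduce} we may assume $a_{k,l}\le1/2$. Put
\[
h_k(x)=-\log(1-a_{k,\lfloor x\rfloor}),\qquad s_k(x)=gq^k\exp\Bigl\{-\int_0^xh_k\Bigr\},\qquad U=\sum_{k\ge0}s_k .
\]
Then $U$ is the tail of a variable whose integer part is distributed as $M$, so it may be used to compute $\osc_\kappa(M)$. Fix $r$ with $R(\kappa)<r<q^{-1/\kappa}$.

\emph{Step 1: large gaps occur.} Suppose that $\osc_\kappa(M)<\infty$. Then $\log U(x)\sim-\kappa\log x$. In particular $U\to0$, so no $h_k$ vanishes identically. The numbers
\[
m_k=\inf\{x>0:\ xh_k(x)\ge\rho\}
\]
are therefore positive, finite and nondecreasing. As $h_k(x)$ is nondecreasing in $x$ and nonincreasing in $k$,
\begin{equation}\label{order}
\begin{aligned}
h_j(x)&\ge\rho/m_k&&\mbox{for }j\le k,\ x>m_k,\\
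h_j(x)&\le\rho/m_{k+1}&&\mbox{for }j>k,\ x<m_{k+1}.
\end{aligned}
\end{equation}
The first line gives $U(k^2m_k)\le e^{-\rho(k^2-1)}+q^{k+1}\le q^k$ for large $k$. Taking logarithms,
\[
\liminf_{k\to\infty}k^{-1}\log m_k\ge L/\kappa>\log r .
\]
Hence $m_k\to\infty$, and $m_{k+1}\ge rm_k$ for infinitely many $k$.

\emph{Step 2: rescaling at a gap.} Suppose that no $\delta$ as in the theorem exists. For each $n$ choose an array with $\osc_\kappa(M)<1/n$. By Step 1, choose $k$ with $m_{k+1}\ge rm_k$ and so large that
\[
\left|\log\frac{U(m_kx)}{U(m_k)}+\kappa\log x\right|\le\frac3n,\qquad1\le x\le n .
\]
For $x\ge1$ put
\[
A_n(x)=\sum_{j\le k}\frac{s_j(m_kx)}{\kappa U(m_k)},\qquad B_n(x)=\sum_{j>k}\frac{s_j(m_kx)}{\kappa U(m_k)} .
\]
By Helly's theorem these converge pointwise along a subsequence to nonnegative nonincreasing functions with $A(x)+B(x)=x^{-\kappa}/\kappa$. The increments of each are bounded by those of the sum. So $A(x)=\int_x^\infty u$ and $B(x)=\int_x^\infty v$ with $u,v\ge0$ and $u+v=f$.

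By (\ref{order}), $e^{\rho x}A_n(x)$ is nonincreasing, and hence so is $e^{\rho x}A(x)$. For $j>k$, both $h_j(m_kx)$ and $e^{\rho x/r}s_j(m_kx)$ are nondecreasing on $(1,r)$, the latter by (\ref{order}). So their product is nondecreasing, which means that $s_j(m_kx)$ is a concave function of $e^{-\rho x/r}$ there. Concavity is preserved by sums and pointwise limits, so $B$ has the same property. Thus $e^{\rho x/r}v(x)$ is nondecreasing on $(1,r)$ for a suitable version of $v$. Lemma \ref{gap} now gives $r\le R(\kappa)$, a contradiction.
\end{proof}

The bound also holds for the limit laws of Cirillo and H\"usler. In their asymptotic setting $p\to0$, while $g$ and all $a_{k,l}$ converge. Suppose that the limit of $g$ lies in $(0,1)$ and that $p\nu$ converges in distribution to $Z$. The law of $M$ converges to the law given by (\ref{KM}) with the limiting parameters. The error bounds in Lemma \ref{reduce} i) do not depend on $p$, so $Z$ is comparable to this limit. Hence $Z$ has no tail index below the critical index of the limiting $g$.

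\subsection{Thresholds attaining the bound}

We first build a lifetime for which the inequalities in Lemma \ref{gap} are tight. Its failure rate rises from zero, stays constant for a while, and then rises to infinity. To verify this we read off the shape of the failure rate from the logarithmic derivative of the density, as in Glaser (1980).

\begin{lem}\label{profile}
Let $\kappa\ge0$ and $r=R(\kappa)$. There is a continuous function $\phi\ge0$ with support $[1,r^2]$, proportional to the density of an IFR lifetime, such that
\begin{equation}\label{tile}
\sum_{j\in\mathbb Z}r^{-j\rho}\phi(x/r^j)=f(x),\qquad x>0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\tau\in[1,r]$ maximize $D=D_r$. We have $D'=e_1+e_r-f$, so $D'(1)>0$. Also $D(r)<0=D(\tau)$. Hence $1<\tau<r$, and
\begin{equation}\label{tau}
D(\tau)=0,\qquad e_1(\tau)+e_r(\tau)=f(\tau),\qquad D''(\tau)\le0 .
\end{equation}
Define
\[
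\phi=\begin{cases}
f-e_1&\mbox{on }[1,\tau],\\
e_r&\mbox{on }[\tau,r\tau],\\
f-e_{r^2}&\mbox{on }[r\tau,r^2],
\end{cases}
\]
and $\phi=0$ elsewhere. By (\ref{tau}) and scaling, $\phi$ is continuous. For $x\in[1,r]$ only $j=0$ and $j=-1$ contribute to (\ref{tile}). They give $(f-e_1)+e_1$ on $[1,\tau]$ and $e_r+(f-e_r)$ on $[\tau,r]$. Scaling extends (\ref{tile}) to all $x>0$.

Let $s(x)=\int_x^\infty\phi$. We must show that $h=\phi/s$, which is continuous on $[0,r^2)$, is nondecreasing. Inside each of the three pieces,
\begin{equation}\label{w}
h'=\phi w/s^2,\qquad\mbox{where }\ w=\phi+s\phi'/\phi\ \mbox{ satisfies }\ w'=s\,(\log\phi)'' .
\end{equation}

\emph{The middle piece.} From $D(\tau)=0$ we get
\[
s(r\tau)=r^{-\kappa}\int_\tau^r(f-e_r)=r^{-\kappa}e_1(\tau)/\rho=(r/\rho)\,e_r(r\tau).
\]
So on $(\tau,r\tau)$ we have $s=(r/\rho)e_r$, $h=\rho/r$ and $w=0$. Moreover,
\[
\phi'(\tau-)-\phi'(\tau+)=-D''(\tau),\qquad\phi'(r\tau+)-\phi'(r\tau-)=-r^{-\rho-1}D''(\tau).
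\]
Both are nonnegative, and so $w(\tau-)\ge0$ and $w(r\tau+)\ge0$.

\emph{The shape of $f-e_1$.} For $x\ne1$, differentiation gives
\[
(\log(f-e_1))''=\frac{\rho x^{-2\rho-2}\,(1-J)}{(f-e_1)^2},\qquad J(x)=(xe^{1-x})^\rho\bigl(1+\rho(x-1)^2\bigr).
\]
The derivative $J'$ has the sign of $(x-1)\{2x-1-\rho(x-1)^2\}$. The quadratic factor has one root in $(0,1)$ and one in $(1,\infty)$. So $J$ increases from $0$, decreases to $J(1)=1$, increases again, and decreases to $0$. It follows that there are $x_1<1<x_2$ such that $\log(f-e_1)$ is convex on $(0,x_1]$ and on $[x_2,\infty)$, and concave on $[x_1,1)$ and on $(1,x_2]$.

\emph{The first piece.} The function $\chi=\log(f-e_1)-\log e_r$ satisfies $\chi(\tau)=0$ and $\chi'(\tau)\ge0$ by (\ref{tau}). It also satisfies $\chi(r)<0$, because $e_r(r)=f(r)$. So it is not convex on $[\tau,r]$, and thus $\tau<x_2$. By (\ref{w}), $w$ is nonincreasing on $(1,\tau)$. Therefore $w\ge w(\tau-)\ge0$ there.

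\emph{The last piece.} Here $\phi(x)=r^{-2\rho}(f-e_1)(x/r^2)$ with $x/r^2<1$. By (\ref{w}), $w$ first increases and then decreases, the first phase possibly being absent. At $r^2$ the function $\phi$ has a double zero and $s$ a triple zero, so $w(r^2-)=0$. Together with $w(r\tau+)\ge0$, this gives $w\ge0$ on the whole piece.
\end{proof}

The next lemma takes us from a continuous lifetime back to the shock model.

\begin{lem}\label{transfer}
Let $\kappa>0$ and $r=q^{-1/\kappa}$, and let $S$ be the survival function of an IFR lifetime. Suppose that the thresholds are monotone and that
\begin{equation}\label{conv}
S_k(x):=P\{M\ge xr^k\mid K=k\}\to S(x)\qquad(k\to\infty)
\end{equation}
for all $x>0$. Then $x^\kappa P\{\nu>x\}$ is bounded away from $0$ and $\infty$ as $x\to\infty$. If moreover
\begin{equation}\label{sum}
\sum_{j\in\mathbb Z}q^jS(x/r^j)=Cx^{-\kappa},\qquad x>0,
\end{equation}
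then $P\{\nu>x\}\sim gC(px)^{-\kappa}$.
\end{lem}

\begin{proof}
Choose $x_0\ge1$ with $S(x_0)<1/2$. Then $S_k(x_0)\le1/2$ for large $k$. By monotonicity in $k$, no row of $(a_{k,l})$ vanishes identically. So after enlarging $x_0$ the bound holds for all $k$. Monotonicity in $l$ gives
\[
P\{M\ge il\mid K=k\}\le P\{M\ge l\mid K=k\}^i
\]
for positive integers $i,l$. With $l=\lceil x_0r^k\rceil$ we obtain $S_k(2ix_0)\le2^{-i}$. Thus $S_k(x)\le2e^{-cx}$, with $c>0$ independent of $k$.

The convergence in (\ref{conv}) is locally uniform, since the $S_k$ are monotone and $S$ is continuous. Dominating the $j$th term by $2q^j\exp(-cr^{-j})$, we get
\[
q^{-n}P\{M\ge xr^n\}=g\sum_{j\ge-n}q^jS_{n+j}(x/r^j)\ \to\ g\sum_{j\in\mathbb Z}q^jS(x/r^j),
\]
uniformly for $x\in[1,r]$. The limit is positive and continuous. As $q^n=r^{-n\kappa}$, both claims follow from Lemma \ref{reduce}.
\end{proof}

\begin{thm}\label{upper}
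For every continuous $F$ and every $\kappa\ge\kappa_*$ there are monotone thresholds, with $0<a_{k,l}\le1/2$, such that $x^\kappa P\{\nu>x\}$ converges to a positive finite limit. Hence the set of tail indices of $\nu$ attainable by monotone thresholds is exactly
\[
[\kappa_*,\infty)=\{\kappa>0:\ 1-g\ge R(\kappa)^{-\kappa}\}.
\]
\end{thm}

\begin{proof}
Apply Lemma \ref{profile} with $\kappa_*$, and let $S_*$ be the resulting survival function. Since $R(\kappa_*)=q^{-1/\kappa_*}$, integrating (\ref{tile}) shows that $S_*$ satisfies (\ref{sum}) for $\kappa_*$. Put $\theta=\kappa/\kappa_*\ge1$ and $S(x)=S_*(x^\theta)$. Then $S$ satisfies (\ref{sum}) for $\kappa$, with $r=q^{-1/\kappa}$. Its failure rate $h(x)=\theta x^{\theta-1}h_*(x^\theta)$ is nondecreasing, as the failure rate $h_*$ of $S_*$ is. Choose thresholds with
\[
a_{k,l}=\min\bigl\{1/2,\ r^{-k}h(l/r^k)+r^{-2k}\bigr\}.
\]
This array is nonincreasing in $k$ and nondecreasing in $l$. If $S(x)>0$, then $h$ is bounded on $[0,x]$, and by convergence of Riemann sums
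\[
S_k(x)=\prod_{l<xr^k}(1-a_{k,l})\to\exp\Bigl\{-\int_0^xh\Bigr\}=S(x).
\]
If $S(x)=0$, then $S_k(x)\to0$ by monotonicity in $x$ and continuity of $S$. Lemma \ref{transfer} gives the first claim.

Every attainable index satisfies $\kappa\log R(\kappa)\ge L$ by Theorem \ref{lower}, and this inequality implies $\kappa\ge\kappa_*$. So the three sets in the second claim coincide.
\end{proof}

For example, the index $1$ is attainable exactly when $g\le1-1/R(1)\approx0.793$. If $g>1-R(2)^{-2}\approx0.927$, no index up to $2$ is attainable. Then $\nu$ is not attracted to any non-Gaussian stable law, however the monotone thresholds are chosen.

The restriction concerns the regularity of the tail and not its size. The array $a_{k,l}=q^{k/\kappa}/2$ satisfies (\ref{conv}) with $S(x)=e^{-x/2}$. It gives a tail of order $x^{-\kappa}$ for every $\kappa>0$.

\subsection{Additive thresholds}

The thresholds in Theorem \ref{upper} need not be additive. We now show that additivity costs at most a constant factor in the index, provided $F$ lies in the Gumbel max-domain of attraction. This includes exponential, gamma, normal and lognormal shocks.

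For $t>0$ let $Q(t)=\inf\{x:\bar F(x)\le pe^{-t}\}$. For $F$ in the Gumbel domain there is a positive function $\sigma$ such that
\begin{equation}\label{gumbel}
\frac{Q(t+y)-Q(t)}{\sigma(t)}\to y,\qquad\frac{\bar F(Q(t)+y\sigma(t))}{pe^{-t}}\to e^{-y}
\end{equation}
as $t\to\infty$ (de Haan and Ferreira, 2006, Theorem 1.1.6). By monotonicity both limits are locally uniform in $y\in\mathbb R$.

\begin{thm}\label{additive}
There is an absolute constant $g_0<1$ with the following property. Let $F$ be continuous and in the Gumbel domain, and suppose that\\
i) $\kappa>g/(1-g)$, or\\
ii) $g\ge g_0$ and $\kappa\ge L^2/3$.\\
Then there are additive thresholds such that $x^\kappa P\{\nu>x\}$ converges to a positive finite limit. If $x_F<\infty$, they can be chosen with $b_k$ and $c_l$ bounded and $\alpha+b_k-c_l>\beta$ for all $k,l$.
\end{thm}

\begin{proof}
For $\varepsilon,z>0$ put $z_j=ze^{-\varepsilon j}$ and
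\[
G_i(z)=\sum_{j\in\mathbb Z}q^jz_j^{\,i}e^{-z_j},\qquad i=0,1,2 .
\]
Then $G_1=-zG_0'$, $G_2=z^2G_0''$ and $G_i(e^\varepsilon z)=qG_i(z)$. We first find $\varepsilon$ such that
\begin{equation}\label{cv}
G_0G_2/G_1^2>1+1/\kappa\qquad\mbox{for all }z>0 .
\end{equation}
The left side is one plus the squared coefficient of variation of $e^{-\varepsilon j}$ under the weights $q^je^{-z_j}$, a quantity familiar from frailty models (Hougaard, 1984). It is unchanged when $z$ is multiplied by $e^\varepsilon$.

\emph{Case i).} Let $\varepsilon\to\infty$ and take $z\in(\frac\varepsilon2e^{-\varepsilon},\frac\varepsilon2]$. Let $G_i^-$ be the part of $G_i$ with $j\le0$. Then $G_1-G_1^-\le z/(e^\varepsilon-1)$ and $G_1^-\ge ze^{-\varepsilon/2}$, so $G_1\sim G_1^-$. Further,
\[
G_0^-\le1+\sum_{i\ge1}q^{-i}\exp\{-\tfrac\varepsilon2e^{\varepsilon(i-1)}\}=1+o(1),\qquad G_0-G_0^-\to q/g .
\]
All these estimates are uniform in $z$. The Cauchy--Schwarz inequality gives $(G_1^-)^2\le G_0^-G_2$, and so
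\[
G_0G_2/G_1^2\ge(1+o(1))\,G_0/G_0^-\ge1/g+o(1).
\]
As $1/g>1+1/\kappa$, condition (\ref{cv}) holds for large $\varepsilon$.

\emph{Case ii).} Let $L\to\infty$ and $\varepsilon=5/L$, and take $z=(L/\varepsilon)e^{\varepsilon\theta}$ with $|\theta|\le1/2$. With $y=j-\theta$, the weights $q^je^{-z_j}$ are proportional to
\[
\exp\{-5\varepsilon^{-2}(e^{-\varepsilon y}-1+\varepsilon y)\}.
\]
This tends to $e^{-5y^2/2}$, and it is at most $e^{5-5|y|}$ for $\varepsilon\le1$. Also $|e^{-\varepsilon j}-1|/\varepsilon\le e^{|j|}$ for $\varepsilon\le1$. By dominated convergence, uniformly in $\theta$,
\[
L^2\,(G_0G_2/G_1^2-1)\to25\operatorname{Var}(I),
\]
where $P\{I=j\}$ is proportional to $e^{-5(j-\theta)^2/2}$ on $\mathbb Z$. We have $P\{I=0\}=1/(1+\omega)$ with
\[
\omega=2\sum_{j\ge1}e^{-5j^2/2}\cosh(5j\theta)\in[0.164,\,2].
\]
Since $I$ is integer valued, $\operatorname{Var}(I)\ge P\{I=0\}P\{I\ne0\}=\omega/(1+\omega)^2>0.121$. The limit thus exceeds $3.02$. So (\ref{cv}) holds for all $\kappa\ge L^2/3$ once $L$ exceeds an absolute constant.

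\emph{The lifetime.} The function $G_0$ decreases from $\infty$ to $0$. By (\ref{cv}), $G_0^{-1/\kappa}$ has a negative second derivative. Its inverse $V$ is therefore smooth, increasing and strictly convex, with $V(0+)=0$. With $r=q^{-1/\kappa}$ we have $V(rx)=e^\varepsilon V(x)$. So $S=e^{-V}$ is an IFR survival function, and it satisfies (\ref{sum}) because
\[
\sum_{j\in\mathbb Z}q^jS(x/r^j)=G_0(V(x))=x^{-\kappa}.
\]

\emph{The thresholds.} Put $\lambda=\log r$ and $\zeta=\varepsilon-\lambda$. Then $V'(rx)=e^\zeta V'(x)$, so $\zeta>0$. Let $t_0=-\infty$ and $t_l=(\lambda/\zeta)\log V'(l)$ for $l\ge1$. Fix $t_*>0$ and define
\[
\alpha=Q(t_*),\qquad b_k=\frac\varepsilon\lambda\{Q(t_*\vee\lambda k)-\alpha\},\qquad c_l=\frac\zeta\lambda\{Q(t_*\vee t_l)-\alpha\}.
\]
Both sequences are nondecreasing and start at $0$. Let $k\to\infty$, with $y=l/r^k$ in a compact subset of $(0,\infty)$. Then $t_l=\lambda k+(\lambda/\zeta)\log V'(y)$, and (\ref{gumbel}) gives
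\begin{align*}
\alpha+b_k-c_l&=Q(\lambda k)-\frac\zeta\lambda\{Q(t_l)-Q(\lambda k)\}\\
&=Q(\lambda k)-\{\log V'(y)+o(1)\}\,\sigma(\lambda k).
\end{align*}
By (\ref{gumbel}) again, $a_{k,l}\sim r^{-k}V'(l/r^k)$ uniformly on this range.

Fix $0<\eta<x$. The terms with $\eta r^k\le l<xr^k$ contribute $V(x)-V(\eta)+o(1)$ to $-\log S_k(x)$. By monotonicity in $l$, the terms with $l<\eta r^k$ contribute at most $\eta V'(\eta)+o(1)$. Letting $\eta\to0$ we obtain (\ref{conv}), and Lemma \ref{transfer} applies.

Finally, let $x_F<\infty$. Then both sequences are bounded, and $\alpha+b_k-c_l\ge\alpha-(\zeta/\lambda)(x_F-\alpha)$. This exceeds $\beta$ if $t_*$ is large.
\end{proof}

For $F$ as in Theorem \ref{additive}, let $\kappa_{\rm add}$ be the infimum of the tail indices attainable by additive thresholds. Theorems \ref{lower} and \ref{additive}, together with (\ref{asym}) and the monotonicity of $\kappa_*$, give
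\[
\kappa_*\le\kappa_{\rm add}\le C_0\,\kappa_*\qquad\mbox{for all }g\in(0,1),
\]
with an absolute constant $C_0$. As $g\to0$, the upper limit of $\kappa_{\rm add}/\kappa_*$ is at most $\log R(0)<2.11$. As $g\to1$, it is at most $(8\log2)/3<1.85$.

\section{A link to Benford's law}

A positive variable $Z$ is \emph{Benford in base} $r>1$ if $\log_rZ$ is uniformly distributed modulo $1$. Leemis et al.\ (2000) measured how well common lifetime distributions agree with this law. Exponential and uniform variables are never exactly Benford in base $10$, and their deviations are analysed in Engel and Leuenberger (2003) and in Berger and Twelves (2018). The case $\kappa=0$ of Lemmas \ref{gap} and \ref{profile} settles the question of exact agreement for the whole IFR class.

\begin{thm}
An IFR lifetime that is Benford in base $r>1$ exists if and only if $r\le R(0)$. In particular, no IFR lifetime is Benford in base $10$.
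\end{thm}

\begin{proof}
Let $\psi_j$ be the density of $r^jZ$. Then $Z$ is Benford in base $r$ exactly when
\begin{equation}\label{benford}
(\log r)\sum_{j\in\mathbb Z}\psi_j(x)=1/x\qquad\mbox{for almost all }x>0 .
\end{equation}
Suppose that this holds and that $Z$ has a nondecreasing failure rate $h$. Both properties are invariant under scaling, so we may assume that $\inf\{x>0:xh(x)\ge1\}=1$. Then $h\le1$ on $(0,1)$ and $h\ge1$ on $(1,\infty)$.

The failure rate of $r^jZ$ is $r^{-j}h(x/r^j)$. For $j\le0$ it is at least $1$ on $(1,\infty)$, so $e^xP\{r^jZ>x\}$ is nonincreasing there. These probabilities are summable over $j\le0$, as $Z$ has an exponentially bounded tail. For $j\ge1$ the failure rate is nondecreasing and at most $1/r$ on $(1,r)$, so $e^{x/r}\psi_j(x)$ is nondecreasing there. Apply Lemma \ref{gap} with $\kappa=0$, taking for $u$ and $v$ the parts of (\ref{benford}) with $j\le0$ and $j\ge1$. This gives $r\le R(0)$, and $R(0)<10$ by (\ref{R0}).

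Conversely, Lemma \ref{profile} with $\kappa=0$ gives an IFR variable $Z$ satisfying (\ref{benford}) for $r=R(0)$. For $0<\theta<1$ the variable $Z^\theta$ is IFR and Benford in base $R(0)^\theta$.
\end{proof}

A log-concave density on $(0,\infty)$ has increasing failure rate. So no such density is exactly Benford in base $10$.

\section{Conclusion}

Running-in allows an extreme shock model to have power tails, but the geometric number of strengthening shocks limits their regularity. For continuous shock distributions and monotone thresholds, the attainable tail indices form the interval $[\kappa_*(g),\infty)$. For a smaller positive exponent, the tail stays a fixed distance away from every regularly varying function with that exponent.

The same lower bound holds for the additive model of Cirillo and H\"usler and for its limit laws with $0<g<1$. For shocks in the Gumbel domain, additive thresholds reach it up to an absolute factor. Their exact critical index, which may depend on $F$, remains open.

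\begin{thebibliography}{99}

\bibitem{And} Anderson, C.W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. \emph{J. Appl. Probab.} 7, 99--113.

\bibitem{BT} Berger, A. and Twelves, I. (2018). On the significands of uniform random variables. \emph{J. Appl. Probab.} 55, 353--367.

\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem{CF} Cha, J.H. and Finkelstein, M. (2011). On new classes of extreme shock models and some generalizations. \emph{J. Appl. Probab.} 48, 258--270.

\bibitem{CH} Cirillo, P. and H\"usler, J. (2011). Generalized extreme shock models with a possibly increasing threshold. \emph{Probab. Engrg. Inform. Sci.} 25. arXiv:1010.4173.

\bibitem{EL} Engel, H.-A. and Leuenberger, C. (2003). Benford's law for exponential random variables. \emph{Statist. Probab. Lett.} 63, 361--365.

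\bibitem{Gl} Glaser, R.E. (1980). Bathtub and related failure rate characterizations. \emph{J. Amer. Statist. Assoc.} 75, 667--672.

\bibitem{GS} Gurland, J. and Sethuraman, J. (1995). How pooling failure data may reverse increasing failure rates. \emph{J. Amer. Statist. Assoc.} 90, 1416--1423.

\bibitem{GH1} Gut, A. and H\"usler, J. (1999). Extreme shock models. \emph{Extremes} 2, 295--307.

\bibitem{GH2} Gut, A. and H\"usler, J. (2005). Realistic variation of shock models. \emph{Statist. Probab. Lett.} 74, 187--204.

\bibitem{HF} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem{Ho} Hougaard, P. (1984). Life table methods for heterogeneous populations: distributions describing the heterogeneity. \emph{Biometrika} 71, 75--83.

\bibitem{JMRS} Jacobsen, M., Mikosch, T., Rosi\'nski, J. and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann. Appl. Probab.} 19, 210--242.

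\bibitem{LSE} Leemis, L.M., Schmeiser, B.W. and Evans, D.L. (2000). Survival distributions satisfying Benford's law. \emph{Amer. Statist.} 54, 236--241.

\bibitem{RX} Rojas-Nandayapa, L. and Xie, W. (2018). Asymptotic tail behaviour of phase-type scale mixture distributions. \emph{Ann. Actuar. Sci.} 12. arXiv:1502.01811.

\end{thebibliography}

\end{document}
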